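# A LAW OF LARGE NUMBERS FOR THE HUBER CONTINUATION PATH OF A GAUSSIAN LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Madsen, Nielsen, and Pınar solves a linear program with $n$ equations and $m$ unit-bounded variables through a piecewise-linear path of Huber minimizers. We determine the size of this path when the data are independent Gaussian, $n/m\to\delta\in(0,1)$, and the right-hand side is zero or has variance below an explicit bound. The number of breakpoints, divided by $m$, converges in probability to an explicit one-dimensional integral. The largest smoothing parameter that gives the exact solution, multiplied by $m^{3/2}$, has an explicit limit distribution. On the same programs the shadow vertex simplex method, started from the optimum of an independent Gaussian objective, needs $\Omega(m^{3/2})$ pivots in expectation.

**Key words.** linear programming, continuation methods, Huber function, regularization paths, probabilistic analysis

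**AMS subject classifications.** 90C05, 90C31, 60F05

## 1. Introduction

This paper gives a sharp probabilistic analysis of the path behind the finite continuation algorithm of Madsen, Nielsen, and Pınar [15]. The algorithm smooths the $\ell_1$ dual of a linear program (LP) by a Huber function with threshold $\gamma$. The minimizers form a piecewise-linear path, and the LP is solved exactly once $\gamma$ is below a positive value $\gamma_0$. Crossing a breakpoint requires one rank-one change of a factorization, as a simplex pivot does.

On random dense problems the algorithm was much faster than a simplex code, whose iteration count was fitted in [15] by a multiple of $n^{1.53}$. The theory in [15] does not say how many breakpoints to expect, or how small $\gamma_0$ is. We answer both questions for the Gaussian model of §1.1, in which $n/m\to\delta\in(0,1)$ and the right-hand side is not too large. In that model the following properties hold.

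(P1) The path has $(\mu+o(1))m$ breakpoints in probability, with an explicit constant $\mu$. Their positions have an explicit limiting density (Theorem 1).

(P2) The variable $m^{3/2}\gamma_0$ converges in distribution to an explicit multiple of the product of an exponential variable and an independent $\chi_3$ variable (Theorem 2).

(P3) The shadow vertex simplex path from an independent Gaussian objective has $\Omega(m^{3/2})$ expected pivots (Theorem 3).

These results concern the path itself. We do not bound the inner Newton iterations of the long-step implementation in [15].

Following the Huber estimator in its threshold goes back to Clark and Osborne [6], and Rosset and Zhu [19] treat a general class of piecewise-linear paths. Such paths can have exponentially many pieces [11, 16], although linear growth is usually observed. Li and Singer [14] prove a polynomial smoothed bound for the lasso. For the simplex method, the classical average-case results include those of Borgwardt [5] and the quadratic bounds of Adler and Megiddo [1]. We know of no earlier law of large numbers with an explicit constant for such a path when the two dimensions grow proportionally.

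The existence of $\gamma_0$ is a case of the exact regularization theorem of Mangasarian and Meyer [17]. Average-case bounds on such thresholds are given by Friedlander, Kubal, Plan, and Scott [10]. Property (P2) identifies a limit law.

The Huber estimator at one fixed threshold is well understood through the work of El Karoui et al. [9] and Donoho and Montanari [7]. In §3 we use the message passing argument of [3, 7] at two thresholds. This does not count breakpoints, since a residual could cross its threshold many times between two nearby values of $\gamma$. It also fails as $\gamma\to0$, where the active matrix becomes square. We overcome these difficulties with a counting formula and an exact conditional distribution of the path direction. Both are arguments of Kac–Rice type. The first uses the observation of Dyer, Frieze, and McDiarmid [8] that optimality only truncates the distribution of the nonbasic costs.

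The two tools are developed in §2. The limit at fixed thresholds is derived in §3, and the breakpoints are counted in §4. Termination and the comparison with the simplex method are the subject of §5.

### 1.1. Preliminaries

Let $A\in\mathbb R^{n\times m}$ have columns $a_i$. The problem is

$$\text{[NormLP]}\qquad \text{maximize } c^Ty\quad\text{subject to } Ay=b,\quad y\in[-1,1]^m .$$

Let $\operatorname{hub}_\gamma(u)$ equal $u^2/(2\gamma)$ for $|u|\le\gamma$ and $|u|-\gamma/2$ otherwise. The smooth dual problem is to minimize

$$G_\gamma(x)=\sum_i\operatorname{hub}_\gamma(c_i-a_i^Tx)+b^Tx .$$

Put $\operatorname{clip}(u)=\max(-1,\min(1,u))$, applied componentwise. A point $x_\gamma$ is a minimizer exactly when

$$Ay_\gamma=b,\qquad y_\gamma=\operatorname{clip}(z/\gamma),\qquad z=c-A^Tx_\gamma. \tag{1}$$

These are also the conditions for $y_\gamma$ to be the Euclidean projection of $c/\gamma$ on the feasible polytope. Hence a minimizer exists exactly when [NormLP] is feasible.

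Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $t>0$ put

$$f=2\varphi(t),\qquad P=\Pr(|Z|<t),\qquad M=E[Z^2;|Z|<t]=P-tf .$$

Given $\delta\in(0,1)$, define $t_0$ and $\beta_c>0$ by

$$P(t_0)=\delta,\qquad \beta_c^2=f(t_0)/t_0-(1-\delta).$$

**The Gaussian model.** Throughout, $m\to\infty$, $n/m\to\delta$, and $\beta\in[0,\beta_c)$ is fixed. The entries of $A$ and $c$ are $N(0,1)$, those of $b$ are $N(0,\beta^2m)$, and all are independent. The case $\beta=0$ is Huber regression with Gaussian design and errors.

Define

$$Q=M+t^2(1-P+\beta^2),\qquad D=(P^2-\delta Q)/t^2 .$$

Then $D(t_0)=\delta(\beta_c^2-\beta^2)>0$, $D'=-2M(P-\delta)/t^3$, and $D(\infty)=-\delta\beta^2$. Thus $D$ decreases to zero on an interval $(t_0,t_1)$, where $t_1=\infty$ if $\beta=0$. On this interval put

$$T=\frac P{\sqrt D},\quad \lambda=\frac\delta{\sqrt D},\quad \gamma(t)=T-\lambda,\quad \tau=\frac Tt,\quad \rho^2=\tau^2-1=\frac{\lambda^2Q}{\delta t^2}. \tag{2}$$

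The function $\gamma(t)$ has positive derivative and maps $(t_0,t_1)$ onto $(0,\infty)$. We use $t$ and $\gamma$ interchangeably as parameters. Finally, for an interval $I\subseteq(0,\infty)$, let

$$\omega^2=\frac M{t^2P}\left[\frac{\delta-M}{P-\delta}+\frac{M(P-\delta)}{P^2-\delta Q}\right],\qquad 
\mu(I)=\int_{\gamma(t)\in I}f(t)\,E|1+\omega(t)Z|\,dt. \tag{3}$$

The proof of Lemma 6 shows that the expression for $\omega^2$ is nonnegative.

We write "whp" for "with probability tending to one," and $O_P$ for boundedness in probability. Norms are Euclidean or spectral unless marked. The letters $C$ and $\kappa$ denote positive constants independent of $m$, and $m$ is taken sufficiently large. Expectations involving the path are taken over the event that [NormLP] is feasible.

## 2. Properties of the path

The *sign vector* $\sigma$ at $\gamma$ has $\sigma_i=y_{\gamma i}$ if $|y_{\gamma i}|=1$, and $\sigma_i=0$ otherwise. For any sign vector let

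$$S=\{i:\sigma_i=0\},\qquad O=\{j:\sigma_j\ne0\},\qquad k=|S|-n,\qquad v=A_O\sigma_O-b .$$

Almost surely, any $n$ columns of $A$ are independent. For $k\ge0$ define

$$H=A_SA_S^T,\qquad x(\gamma)=H^{-1}(A_Sc_S+\gamma v),\qquad \ell_j(\gamma)=\gamma+\sigma_ja_j^Tx(\gamma). \tag{4}$$

These quantities do not depend on $c_O$. By (1), $\sigma$ is the sign vector at $\gamma$ if and only if

$$|c_i-a_i^Tx(\gamma)|<\gamma\quad(i\in S),\qquad \sigma_jc_j\ge\ell_j(\gamma)\quad(j\in O). \tag{5}$$

Let $\Pi$ be the orthogonal projector onto the null space of $A_S$. It has rank $k$. Differentiating in $\gamma$ with $\sigma$ fixed gives

$$x'=H^{-1}v=-H^{-1}A_Sy_S,\qquad y_S'=-\Pi y_S/\gamma,\qquad \ell_j'=1+\sigma_ja_j^Tx'. \tag{6}$$

A *breakpoint* is a value of $\gamma$ at which $|z_j|=\gamma$ for some $j$. Let $N(I)$ be the number of breakpoints in $I$.

**LEMMA 1.** *Almost surely, if* [NormLP] *is feasible, then $k\ge0$ for all $\gamma$, and $x_\gamma$ is unique and continuous. There are finitely many breakpoints. At each of them exactly one index passes between $S$ and $O$.*

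*Proof.* If $k<0$, then $O\neq\emptyset$ and $v$ lies in the span of fewer than $n$ columns $a_i$, $i\in S$. For each $\sigma$ this has probability zero. So the equation $A_S^Tx_\gamma=c_S-\gamma y_S$ determines $x_\gamma$. It remains valid at nearby thresholds because $y_\gamma$ is continuous, and hence $x_\gamma$ is continuous.

At a breakpoint, $\sigma_jc_j=\ell_j(\gamma)$ for some $j\in O$. The affine functions $\ell_j$ are independent of $c_O$. Almost surely, therefore, no two of these equations share a root, and each root has $\ell_j'\ne0$. Condition (5) then holds on one side of the root and fails on the other, where by continuity $j$ alone has entered $S$. □

Let $h=\varphi/(1-\Phi)$. We use the standard bounds $0<h'<1$ and $h(u)\le1+u_+$. Define

$$\Lambda(\gamma)=\frac1m\sum_{j\in O}h(\ell_j)\,|\ell_j'| .$$

Since $\ell_j\le|c_j|$, the Cauchy–Schwarz inequality gives

$$\Lambda\le\left(1+\|c\|/\sqrt m\right)\left(1+\|A^Tx'\|/\sqrt m\right). \tag{7}$$

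Increasing $\sigma_jc_j$ for $j\in O$ changes none of $x_\gamma,y_\gamma,\sigma$. Call a measurable condition $\mathcal K$ on $(A,b,c,\gamma)$ *monotone* if it includes feasibility and survives every such increase. Let $N_{\mathcal K}(I)$ count the breakpoints in $I$ at which $\mathcal K$ holds.

**LEMMA 2.** *If $\mathcal K$ is monotone, then*

$$E\,N_{\mathcal K}(I)\le m\int_I E[1_{\mathcal K}\Lambda(\gamma)]\,d\gamma .$$

*Proof.* Fix $\sigma$ and $j\in O$, and condition on all data except $c_j$. Let $I'$ be the set of $\gamma\in I$ at which the conditions (5) hold for all indices other than $j$. The probability of a counted breakpoint with sign vector $\sigma$ and index $j$ is

$$\int_{I'}\varphi(\ell_j)\,|\ell_j'|\;1\{\mathcal K\text{ holds when }\sigma_jc_j=\ell_j\}\,d\gamma .$$

We have $\varphi(\ell_j)=h(\ell_j)\Pr(\sigma_jc_j>\ell_j)$. By monotonicity the integrand is at most

$$h(\ell_j)\,|\ell_j'|\,\Pr(\sigma_jc_j>\ell_j,\ \mathcal K).$$

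For $\gamma\in I'$, the inequality $\sigma_jc_j>\ell_j$ implies that $\sigma$ is the sign vector. Take expectations and sum over $\sigma$ and $j$. □

Next we study $x'$ at a fixed $\gamma$. The set $S$ depends on $A$, so $A_S$ is not a Gaussian matrix. Its conditional distribution can nevertheless be found exactly. With $x=x_\gamma$, write

$$x'=\xi\,\frac x{\|x\|}+w\quad(w\perp x),\qquad g=\frac{A_S^Tx}{\|x\|},\qquad \nu^2=|O|+\beta^2m .$$

Let $\alpha_1=g^Ty_S/\|g\|$ and $\alpha_2=(\|y_S\|^2-\alpha_1^2)^{1/2}$, and put

$$\theta=1-\frac{\alpha_2^2}{\nu^2+\|y_S\|^2}\ \ge\ \frac{|O|}m .$$

**LEMMA 3.** *Condition on the sign vector $\sigma$ at $\gamma$, with $O\ne\emptyset$, and on $c,x,g$. Then*

$$E\|w\|^2\le\frac{\alpha_2^2}{\theta(k+1)},\qquad E\|\Pi y_S\|^2\le\frac{\alpha_2^2k}{\theta(n-1)},\qquad 
\|g\|^2E\xi^2\le2m+2E\|w\|^2+\frac{m^2}{2\nu^2}.$$

*If $k=0$, then $\|w\|$ is distributed as $\alpha_2/(\sqrt\theta\,\chi_3)$.*

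*Proof.* First fix $\sigma$ without assuming (5). The vector $v$ is $N(0,\nu^2I)$ and independent of $(A_S,c)$. Change variables from $v$ to $x$ by (4). The density of $(A_S,c,x)$ is proportional to

$$\exp\left(-\frac{\|A_S\|_F^2+\|c\|^2}2-\frac{\|A_Sy_S\|^2}{2\nu^2}\right)\det H,\qquad y_S=\frac{c_S-\|x\|g}\gamma. \tag{8}$$

Given $(A_S,c,v)$, the vectors $\sigma_ja_j$, $j\in O$, are jointly normal with

$$E[\sigma_ja_j]=v/\nu^2,\qquad \operatorname{Cov}(\sigma_ia_i,\sigma_ja_j)=(1_{i=j}-\nu^{-2})I. \tag{9}$$

Since $v^Tx=-\|x\|\,g^Ty_S$, the conditional probability of (5) depends only on $(c,x,g)$. Imposing (5) therefore leaves the distribution of $A_S$ given $(c,x,g)$ unchanged.

Choose orthonormal coordinates in $\mathbb R^n$ and $\mathbb R^S$ such that $x$ and $g$ lie along the first axes and $y_S=(\alpha_1,\alpha_2,0,\dots,0)$. With $d=n-1$,

$$A_S=\begin{pmatrix}\|g\|&0&0\\ p&q&B\end{pmatrix},\qquad p,q\in\mathbb R^d,\quad B\in\mathbb R^{d\times(d+k-1)},$$

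and $\det H=\|g\|^2\det(qq^T+BB^T)$. By (8), the law of $(q,B)$ is that of $q\sim N(0,\theta I)$ and an independent standard Gaussian $B$, weighted by $\det(qq^T+BB^T)$. Given $(q,B)$, the vector $p$ is normal with mean $-\alpha_1\alpha_2q/(\nu^2+\alpha_1^2)$ and covariance at most $I$.

By (6), $x'$ minimizes $\|y_S+A_S^Tx'\|$, and the minimum is $\|\Pi y_S\|$. Hence

$$w=-\alpha_2(qq^T+BB^T)^{-1}q,\qquad \|g\|\xi=-\alpha_1-p^Tw .$$

As $|q^Tw|\le\alpha_2$, we obtain $E(p^Tw)^2\le E\|w\|^2+\alpha_2^4/(4\nu^2)$. This proves the bound for $\xi$.

If $k=0$, then $\Pi=0$ and $\|w\|=\alpha_2/s$, where $s$ is the distance from $q$ to the column space of $B$. The weight is $s^2\det(B^TB)$, which changes the law of $s^2$ from $\theta\chi_1^2$ to $\theta\chi_3^2$. Since $E\chi_3^{-2}=1$, this case is complete.

If $k\ge1$, put $W=BB^T$ and $a=q^TW^{-1}q$. Then

$$\|w\|=\frac{\alpha_2\|W^{-1}q\|}{1+a},\qquad \|\Pi y_S\|^2=\frac{\alpha_2^2}{1+a},$$

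and the weight is $(1+a)\det W$. Let $E_0$ denote expectation with the weight $\det W$ alone. Under it, $W$ is Wishart with $d+k+1$ degrees of freedom and is independent of $q$.

For a unit vector $e$, the Wishart block decomposition [18, §3.2] gives

$$W^{-1}e=(e+\zeta)/\chi^2_{k+2},$$

where $\zeta\perp e$ is independent of the denominator and $E_0\|\zeta\|^2=(d-1)/(k+1)$. Consequently

$$E_0(1+a)=1+\frac{\theta d}k,\qquad E_0\frac{\|W^{-1}q\|^2}{a}=\frac{d+k}{k(k+1)} .$$

Restoring the weight $1+a$, we find

$$E\|\Pi y_S\|^2=\frac{\alpha_2^2k}{k+\theta d},\qquad E\|w\|^2\le\frac{\alpha_2^2(d+k)}{(k+1)(k+\theta d)} .$$

These imply the stated bounds. □

## 3. The connection between the path and a scalar model

In this section the thresholds are fixed while $m\to\infty$. We begin with a standard estimate.

**LEMMA 4.** *Whp, $\|A\|\le3\sqrt m$ and $\|c\|\le2\sqrt m$. For every $\eta>0$ there is $\kappa>0$ such that, whp,*

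$$\|sc_J+A_J^Tx\|\ge\kappa\sqrt m\,(s^2+\|x\|^2)^{1/2}$$

*for all $s\in\mathbb R$, $x\in\mathbb R^n$, and index sets $J$ with $|J|\ge n+\eta m$.*

*Proof.* The usual Gaussian norm bounds give the first assertion, and also the bound $3\sqrt m$ for $A$ with the row $c^T$ appended. For a fixed unit vector $(s,x)$ and a fixed $J$, the left side is below $2\kappa\sqrt m$ with probability at most $(C\kappa)^{|J|}$. A $\kappa/3$-net of the unit sphere needs at most $(9/\kappa)^{n+1}$ points. For small $\kappa$, the union bound $2^m(9/\kappa)^{n+1}(C\kappa)^{n+\eta m}$ tends to zero. □

Fix thresholds $\gamma$ and $\tilde\gamma$. A tilde marks quantities belonging to $\tilde\gamma$. Let $(\Xi,\tilde\Xi)$ be centered normal with variances $\rho^2,\tilde\rho^2$ and covariance $r$. Let $Z_0$ be an independent standard normal variable. Put

$$U=Z_0-\Xi,\qquad Y=\operatorname{clip}(U/T),\qquad X=\Xi+\lambda Y,\qquad \Psi=\lambda\delta^{-1/2}(Y,\beta),$$

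and define $F(r)=E[\Psi\cdot\tilde\Psi]$. By (2), $E\|\Psi\|^2=\rho^2$, so $F$ maps $[-\rho\tilde\rho,\rho\tilde\rho]$ into itself. Gaussian integration by parts gives

$$0\le F'(r)=\frac{\lambda\tilde\lambda}{\delta T\tilde T}\Pr(|U|<T,\ |\tilde U|<\tilde T)\le\frac\delta P<1. \tag{10}$$

From now on, $r$ is the unique fixed point of $F$. It equals $\rho^2$ when $\tilde\gamma=\gamma$.

Consider the following recursion, started from $x^0=\rho n^{-1/2}(1,\dots,1)^T$ and $y^{-1}=0$:

$$u^l=c-A^Tx^l+\lambda y^{l-1},\qquad y^l=\operatorname{clip}(u^l/T),\qquad x^{l+1}=x^l+\frac\lambda n(Ay^l-b). \tag{11}$$

We use the following case of the state evolution theorem for approximate message passing [2, 13], in the matrix-valued form of [12].

**State evolution.** *Run* (11) *for both thresholds on the same data, for a fixed number of steps. The joint empirical distribution of $c_i$ and all the $c_i-u_i^l$, $c_i-\tilde u_i^l$ converges in probability, in quadratic Wasserstein distance, to the law of $Z_0$ and an independent centered normal family $\Xi^l,\tilde\Xi^l$. Their variances are $\rho^2$ and $\tilde\rho^2$. Inner products of the iterates $x^l,\tilde x^l$ converge in probability to the corresponding covariances. Within one run or across the two runs,*

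$$E[\Xi^{l+1}\tilde\Xi^{l'+1}]=F\big(E[\Xi^l\tilde\Xi^{l'}]\big).$$

To put (11) in the standard form, write $b=-\beta(a_{m+1}+\dots+a_{2m})$ with additional Gaussian columns. Use the constant nonlinearity $\beta$ on these columns and the identity on the $x$-side. The two memory coefficients are then $\lambda$ and $\lambda P/(\delta T)=1$, as in (11).

**LEMMA 5.** *Whp,* [NormLP] *is feasible. The empirical distribution of $(c_i,a_i^Tx_\gamma,a_i^Tx_{\tilde\gamma})$ converges in probability, in quadratic Wasserstein distance, to the law of $(Z_0,X,\tilde X)$.*

*Proof.* By (10) and state evolution, there are numbers $\varepsilon_l\to0$ such that, for each fixed $l$, whp

$$\|x^{l+1}-x^l\|\le\varepsilon_l,\qquad \|y^l-y^{l-1}\|\le\varepsilon_l\sqrt m .$$

We have $y^l=\operatorname{clip}((u^l-\lambda y^l)/\gamma)$ and $c-A^Tx^l=u^l-\lambda y^{l-1}$. It follows that $\|\nabla G_\gamma(x^l)\|\le C\varepsilon_lm$.

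Since $P>\delta$, there is $\eta>0$ such that for every large $l$, whp, at least $n+2\eta m$ residuals at $x^l$ have modulus below $(1-\eta)\gamma$. Because $\|A\|\le3\sqrt m$, at least $n+\eta m$ residuals have modulus below $\gamma$ at every point of a ball of fixed radius about $x^l$. By Lemma 4, $G_\gamma$ is $\kappa m$-strongly convex on that ball. For large $l$ it therefore has a minimizer within $C\varepsilon_l$ of $x^l$. This proves feasibility and gives

$$\|A^Tx_\gamma-(c-u^l+\lambda y^l)\|\le C\varepsilon_l\sqrt m .$$

The same holds for $\tilde\gamma$. Finally, $E[\Xi^l\tilde\Xi^l]\to r$ by (10). Let $m\to\infty$ and then $l\to\infty$. □

Thus empirical averages converge for functions of at most quadratic growth that are continuous almost surely under the limit law. In the limit, $y_i$ corresponds to $Y$, and the event $\sigma_i=1$ corresponds to $U>T$. Let $\pi(t,\tilde t)$ be the probability that exactly one of $U>T$ and $\tilde U>\tilde T$ occurs.

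**LEMMA 6.** *Let $t<\tilde t$ tend to a common limit in $(t_0,t_1)$, and put $\Delta=\tilde t-t$. Then*

$$E(\Xi-\tilde\Xi)^2=O(\Delta^2),\qquad 2\pi(t,\tilde t)=\Delta\,f\,E|1+\omega Z|+o(\Delta).$$

*Proof.* If the covariance is set to $\rho\tilde\rho$, then $E\|\Psi-\tilde\Psi\|^2=O(\Delta^2)$. Thus $F(\rho\tilde\rho)=\rho\tilde\rho-O(\Delta^2)$. The contraction bound (10) gives $r=\rho\tilde\rho-O(\Delta^2)$, which proves the first assertion.

Write $U=\tau V$ and $\tilde U=\tilde\tau(V\cos\vartheta+Z\sin\vartheta)$, with $V,Z$ independent standard normal and $0\le\vartheta=O(\Delta)$. The fixed point equation says that

$$E(U-\tilde U)^2=E\|\Psi-\tilde\Psi\|^2 .$$

Divide by $\Delta^2$, and regard $\Psi=\sqrt{\delta/D}\,(\operatorname{clip}(V/t),\beta)$ as a function of $(t,V)$. By dominated convergence, every limit point $\bar\omega$ of $\vartheta/\Delta$ satisfies

$$(\partial_t\tau)^2+\tau^2\bar\omega^2=E\|\partial_t\Psi\|^2+\tau^2\bar\omega^2\,\delta/P .$$

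With $a=-D'/(2D)=M(P-\delta)/(t^3D)$, direct differentiation gives

$$E\|\partial_t\Psi\|^2=\frac\delta D\left(\frac{a^2Q}{t^2}-\frac{2aM}{t^3}+\frac M{t^4}\right),\qquad \partial_t\tau=\frac1{\sqrt D}\left(\frac{aP}t-\frac M{t^2}\right).$$

Therefore

$$\frac{P(P-\delta)}{t^2D}\,\bar\omega^2=a^2+\frac{M(\delta-M)}{t^4D},$$

which is the formula for $\omega^2$ in (3). So $\vartheta/\Delta\to\omega$. Conditioning on $Z$ shows that

$$\pi(t,\tilde t)=E\left|\Phi\!\left(\frac{\tilde t-Z\sin\vartheta}{\cos\vartheta}\right)-\Phi(t)\right| .$$

Dominated convergence completes the proof. □

## 4. The number of breakpoints

The count has two parts. We show that the two ends of the path contribute little, and then we find the limit of $\Lambda$ between them. Both parts use the following bounds.

**LEMMA 7.** *There are constants $\kappa>0$ and $0<\varepsilon_0\le1\le\Gamma_0$, and for each $\varepsilon>0$ a constant $\kappa_\varepsilon>0$, such that whp the following hold simultaneously for all $\gamma$ in the stated ranges.*

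*(a) For $\gamma\le\varepsilon_0$: $\ |O|\ge\kappa m$, $\ \|g\|\ge\kappa\sqrt m$, and $c^Ty_\gamma\ge\kappa m$.*

*(b) For $\gamma\ge\varepsilon$: $\ H\succeq\kappa_\varepsilon mI$ and $\|c_S\|\le2\sqrt m$.*

*(c) For $\gamma\ge\Gamma_0$: $\ |O|\le4m/\gamma$ if $\beta=0$, and $\|x_\gamma\|\ge\kappa\gamma$ if $\beta>0$.*

*Proof.* We use throughout that, whp, $G_\gamma(x_\gamma)\le G_\gamma(0)\le\|c\|_1\le2m$.

(a) Apply Lemma 4 with $\eta=(1-\delta)/2$. If $|S|\ge n+\eta m$, then $\kappa\sqrt m\le\|z_S\|\le\gamma\sqrt m$. This is impossible for small $\gamma$, and the bound on $|O|$ follows.

Applying the same lemma to the $\lceil n+\eta m\rceil$ entries of $A^Tx$ of smallest modulus gives $\|A^Tx\|_1\ge\kappa m\|x\|$ for all $x$. Also, whp $b=Ay$ for some $y$ with $\|y\|_\infty\le1-\eta'$, where $\eta'>0$ is fixed. This is trivial for $\beta=0$, and otherwise follows from Lemma 5 with a slightly larger $\beta$. Hence, for $\gamma\le1$,

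$$G_\gamma(x)\ge\eta'\|A^Tx\|_1-3m ,$$

and so $\|x_\gamma\|\le C$. Whp every set of at least $n$ entries of $c$ has norm at least $\kappa\sqrt m$. Thus, for small $\gamma$,

$$\|g\|\ge(\|c_S\|-\gamma\sqrt m)/C\ge\kappa'\sqrt m .$$

Finally, $c^Ty_\gamma$ is nonincreasing in $\gamma$ [15, Theorem 2]. At $\gamma=1$, Lemma 5 gives $c^Ty_\gamma/m\to E[Z_0Y]=P/T>0$.

(b) Choose $\eta>0$ with $P((1-\eta)t(\varepsilon))>\delta+3\eta$. At each fixed $\gamma\ge\varepsilon$, whp at least $n+2\eta m$ entries of $y_\gamma$ have modulus at most $1-\eta$. Projection is nonexpansive, so

$$\|y_\gamma-y_{\tilde\gamma}\|\le2\sqrt m\,|1/\gamma-1/\tilde\gamma| .$$

A finite net for $1/\gamma\in(0,1/\varepsilon]$ now shows that $|S|\ge n+\eta m$ for all $\gamma\ge\varepsilon$. Apply Lemma 4.

(c) If $\beta=0$, each $j\in O$ contributes at least $\gamma/2$ to $G_\gamma(x_\gamma)$. If $\beta>0$, then whp

$$\kappa m\le\|b\|=\|Ay_\gamma\|\le3m\,(2+3\|x_\gamma\|)/\gamma .$$

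This gives the claim for large $\gamma$. □

Each of (a), (b), (c) is a monotone condition at a given $\gamma$. Whenever we use them as a condition $\mathcal K$, we include feasibility and $\|A\|\le3\sqrt m$.

### 4.1. The two ends of the path

**LEMMA 8.** *Let $\gamma\le\varepsilon_0$, and let $\mathcal K$ be condition (a). With $C$ independent of $\gamma$,*

$$E[1_{\mathcal K}\|x'\|^2]\le C/\gamma,\qquad E[1_{\mathcal K}\|y'\|^2]\le Cm/\gamma,\qquad E[1_{\mathcal K}\Lambda]\le C\gamma^{-1/2}.$$

*Proof.* For a Lipschitz map $R:\mathbb R^m\to\mathbb R^m$, the first- and second-order Stein identities [4] are

$$E[c^TR]=E\operatorname{div}R,\qquad E(c^TR-\operatorname{div}R)^2=E\|R\|^2+E\operatorname{tr}\big((\nabla R)^2\big).$$

Fix a feasible pair $(A,b)$ and take $R(c)=\gamma y_\gamma$. By (4), its Jacobian is almost everywhere $\Pi$, extended by zeros. Hence

$$Ek=\gamma E[c^Ty_\gamma]\le\gamma m,\qquad E(k-\gamma c^Ty_\gamma)^2\le2\gamma m .$$

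On $\mathcal K$ we have $\gamma c^Ty_\gamma\ge\kappa\gamma m$. Chebyshev's inequality gives $\Pr(\mathcal K,\ k<\kappa\gamma m/2)\le C/(\gamma m)$. Therefore

$$E\frac{1_{\mathcal K}}{k+1}\le\frac C{\gamma m}.$$

This argument uses only the three inequalities in (a), which are determined by the variables conditioned on in Lemma 3. They imply $\theta\ge\kappa$, $\nu^2\ge\kappa m$, and $\|g\|^2\ge\kappa^2m$. That lemma now bounds the conditional means of $\|x'\|^2$ and $\|y'\|^2$ by $Cm/(k+1)$ and $Ck/\gamma^2$. The first two assertions follow, and (7) gives the third. □

**LEMMA 9.** *Let $\gamma\ge\Gamma_0$, and let $\mathcal K$ consist of (b), with $\varepsilon=1$, and (c). Then $E[1_{\mathcal K}\Lambda]\le C\gamma^{-9/8}$, with $C$ independent of $\gamma$.*

*Proof.* Let $J=\{j\in O:\ell_j\ge-\sqrt\gamma\}$. We claim that

$$E[1_{\mathcal K}|J|]\le Cm\gamma^{-1/2}. \tag{12}$$

For $\beta=0$ this follows from (c). For $\beta>0$, fix $j$ and $s=\pm1$. If $\sigma_j=s$, then $x_\gamma$ equals the minimizer $\bar x$ for the problem with column $j$ deleted and right-hand side $b-sa_j$. This minimizer is almost surely unique, as in Lemma 1.

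Given the data of the smaller problem and $c_j$, the column $a_j$ is normal with covariance $\beta^2m(1+\beta^2m)^{-1}I\succeq I/2$. If $\|\bar x\|\ge\kappa\gamma$, the variable $\gamma+sa_j^T\bar x$ therefore has density at most $C/\gamma$. Membership in $J$ requires it to lie in $[-\sqrt\gamma,|c_j|]$. Summing over $j$ and $s$ proves (12).

Put $u=H^{-1}A_Sc_S$. By (4), $\gamma\ell_j'=\ell_j-\sigma_ja_j^Tu$, and $\|A^Tu\|\le C\sqrt m$ on $\mathcal K$. Hence

$$\Lambda\le\frac C\gamma\left(\frac1m\sum_{j\in O}h(\ell_j)^2(1+|\ell_j|)^2\right)^{1/2}.$$

A term of the sum is at most $C(1+c_j^2)^2$ for $j\in J$, and at most $Ce^{-\gamma/2}$ otherwise. By (12) and the Cauchy–Schwarz inequality, the expression in parentheses has expectation at most $C\gamma^{-1/4}$ over $\mathcal K$. Jensen's inequality completes the proof. □

### 4.2. The limiting density

**LEMMA 10.** *For fixed $\gamma>0$, $\ \Lambda(\gamma)\to f\,E|1+\omega Z|\;dt/d\gamma$ in probability.*

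*Proof.* Let $\tilde\gamma=\gamma+\Delta$ with $\Delta>0$ small and fixed, and put $u=x_{\tilde\gamma}-x_\gamma$. We have

$$y=\operatorname{clip}\big((z+\Delta y)/\tilde\gamma\big),\qquad \tilde y=\operatorname{clip}\big((z-A^Tu)/\tilde\gamma\big).$$

Thus $\tilde\gamma(\tilde y_i-y_i)=-s_i(a_i^Tu+\Delta y_i)$ with $s_i\in[0,1]$, where we may take $s_i=1_{i\in S}$ if $\sigma_i=\tilde\sigma_i$. From $A(\tilde y-y)=0$ and (6) we obtain

$$H(u-\Delta x')=Ae,\qquad |e_i|\le(|a_i^Tu|+\Delta)\,1\{\sigma_i\ne\tilde\sigma_i\}.$$

By Lemma 6, the variables $\tilde X-X$ and $\tilde Y-Y$ have $L^4$ norms $O(\Delta)$, and the limiting signs differ with probability $O(\Delta)$. Lemma 5 then gives $\|e\|^2\le Cm\Delta^{5/2}$ whp. By Lemma 7(b), $\|A^T(u-\Delta x')\|\le C\|e\|$. So whp

$$\Delta\,\Lambda(\gamma)=\frac1m\sum_{j\in O}h(\ell_j)\,|\Delta+\sigma_ja_j^Tu|+O(\Delta^{5/4}).$$

Put $L=\Xi+T$. By Lemma 5 and symmetry, the average on the right converges to

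$$2E\big[1\{Z_0>L\}\,h(L)\,|\Delta+\tilde X-X|\big].$$

On $\{Z_0>L\}$ we have $\Delta+\tilde X-X=\tilde L-L-\tilde\lambda(Y-\tilde Y)$. There the last term vanishes unless the signs differ, so it contributes $O(\Delta^{5/4})$. Drop it and integrate over $Z_0$. What remains is

$$2E\big[\varphi(L)|\tilde L-L|\big]=2E|\Phi(\tilde L)-\Phi(L)|+O(\Delta^2)=2\pi(t,\tilde t)+O(\Delta^2).$$

Divide by $\Delta$, let $\Delta\to0$, and apply Lemma 6. □

We can now prove the main result.

**THEOREM 1.** *In the Gaussian model with $0<\delta<1$ and $0\le\beta<\beta_c$, the program* [NormLP] *is feasible whp. For every fixed interval $I\subseteq(0,\infty)$,*

$$N(I)/m\to\mu(I)\quad\text{in probability.}$$

*In particular, the total number of breakpoints divided by $m$ converges in probability to*

$$\mu=\int_{t_0}^{t_1}2\varphi(t)\,E|1+\omega(t)Z|\,dt<\infty .$$

*Proof.* Feasibility is part of Lemma 5. First let $I=[\varepsilon,\Gamma]$ be compact, and let $\mathcal K$ be condition (b). Then $N_{\mathcal K}(I)=N(I)$ whp. By (6) and (7), $1_{\mathcal K}\Lambda\le C(1+\|c\|/\sqrt m)$ uniformly on $I$. Lemmas 2 and 10, with uniform integrability and dominated convergence, give

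$$\limsup E\,N_{\mathcal K}(I)/m\le\mu(I). \tag{13}$$

For a lower bound, take a fixed finite grid in $I$. Every change in $1\{\sigma_i=1\}$ or $1\{\sigma_i=-1\}$ between consecutive grid points requires its own breakpoint. By Lemma 5, the number of these changes divided by $m$ converges to the sum of $2\pi(t,\tilde t)$ over consecutive points. By Lemma 6, this sum tends to $\mu(I)$ as the grid is refined. Consequently

$$E\big(\mu(I)-N_{\mathcal K}(I)/m\big)_+\to0 .$$

Together with (13), this proves the theorem for compact $I$.

By Lemmas 2, 8, and 9, with the conditions used there,

$$E\,N_{\mathcal K}((0,\varepsilon])\le Cm\sqrt\varepsilon,\qquad E\,N_{\mathcal K}([\Gamma,\infty))\le Cm\,\Gamma^{-1/8} \tag{14}$$

for all $\varepsilon\le\varepsilon_0$ and $\Gamma\ge\Gamma_0$. By Lemma 7, these counts equal the true counts whp. Fatou's lemma shows that the density in Lemma 10 obeys the integrable bounds of Lemmas 8 and 9, so $\mu<\infty$. Apply Markov's inequality to (14), and let $\varepsilon\to0$ and $\Gamma\to\infty$. □

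For $\beta=0$ the path starts at the least squares solution. The next breakpoint is found from (4) and (5) with one rank-one update and $O(mn)$ operations. Thus path following solves [NormLP] exactly in $O(m^2n)$ arithmetic operations whp.

For $\beta=0$ and the ratio $m=2n$ used in [15], a rough quadrature of (3) gives $\mu\approx0.62$. This is about $1.2n$ updates. At least $n$ are unavoidable, since $|S|$ must fall from $2n$ to $n$.

## 5. Termination

Let $\gamma_0$ be the smallest breakpoint. Below $\gamma_0$, the vector $y_S$ equals $\Pi c_S/\gamma$ plus a constant. It is bounded, so $\Pi c_S=0$, which almost surely forces $k=0$. Hence $y_\gamma$ is constant there and equals the almost surely unique solution of [NormLP]. Its sign vector satisfies (5) exactly on $(0,\gamma_0]$. Thus $y_\gamma$ solves [NormLP] if and only if $\gamma\le\gamma_0$.

**THEOREM 2.** *In the Gaussian model with $0<\delta<1$ and $0\le\beta<\beta_c$,*

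$$m^{3/2}\gamma_0\ \to\ \frac{\mathcal E\,\chi_3}K\quad\text{in distribution},\qquad K^2=\frac{f(t_0)\,M(t_0)\,(\beta_c^2-\beta^2)}{2\pi t_0}.$$

*Here $\mathcal E$ is exponential with mean one, and $\chi_3$ is the length of an independent standard normal vector in $\mathbb R^3$.*

*Proof.* We work at $\gamma_*=m^{-3}$. By (14), whp there is no breakpoint in $(0,\gamma_*]$, so $k=0$ at $\gamma_*$. We first show that, in probability,

$$\frac1m\Big(\|y_S\|^2,\ c_S^Ty_S,\ \|c_S\|^2,\ \sum_{j\in O}h(\ell_j)\Big)\to\Big(\frac M{t^2},\ \frac M{\tau t},\ \frac{M+P\rho^2}{\tau^2},\ \frac f\tau\Big), \tag{15}$$

with the right side evaluated at $t_0$.

At a fixed $\gamma>0$, Lemma 5 gives (15) with $t=t(\gamma)$. On the event of Lemma 7, each of

$$\|x_\gamma-x_{\gamma_*}\|,\qquad \|y_\gamma-y_{\gamma_*}\|/\sqrt m,\qquad N((0,\gamma])/m$$

has expectation $O(\sqrt\gamma)$, by Lemma 8 and (14). The first two control the change in (15) due to indices whose sign is the same at both thresholds, since $h$ is Lipschitz. The remaining indices form a set $J$ with $|J|\le N((0,\gamma])$. They contribute at most

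$$\frac Cm\sum_{j\in J}(1+c_j^2)=O_P\big((|J|/m)^{1/2}\big).$$

Letting $\gamma\to0$ proves (15).

At $t_0$ we have $\rho^2=Q/(\delta-Q)$. The vector $g$ is parallel to $c_S-\gamma_*y_S$, so (15) gives

$$\frac m{\alpha_2^2}\to t^2\Big(\frac1M+\frac1Q-\frac1\delta\Big),\qquad \frac m{\nu^2+\|y_S\|^2}\to\frac{t^2}Q .$$

The difference of the left sides is $m\theta/\alpha_2^2$, which therefore tends to $t^3f/(\delta M)$. By Lemma 3, $\xi=O_P(1)$ and

$$\frac{\|w\|}{\sqrt m}\to\Big(\frac{\delta M}{t^3f}\Big)^{1/2}\frac1{\chi_3}\quad\text{in distribution.} \tag{16}$$

Now condition on $\sigma,A_S,c,v$, and the numbers $a_j^Tx$ for $j\in O$. These determine (5), $w$, and the $\ell_j$. Since $w\perp x$, (9) gives the representation

$$\sigma_ja_j^Tw=v^Tw/\nu^2+\|w\|(Z_j-s\bar Z),\qquad j\in O .$$

Here the $Z_j$ are independent standard normal, $\bar Z$ is their average, and $s\in[0,1]$.

By (6), $0\le v^Tx'\le m$. Also $\|v\|\le3m$ and $\xi=O_P(1)$, so $v^Tw/\nu^2=O_P(1)$. Further, $\|w\|\bar Z=O_P(1)$, and the component of $x'$ along $x$ contributes a vector of norm $O_P(\sqrt m)$ to $A^Tx'$. Since $\sum h(\ell_j)^2=O_P(m)$, Chebyshev's inequality yields

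$$\sum_{j\in O}h(\ell_j)(\ell_j')_+=\frac{\|w\|}{\sqrt{2\pi}}\sum_{j\in O}h(\ell_j)+O_P(m).$$

At $t_0$ we have $\tau^{-2}=t^2(\beta_c^2-\beta^2)/\delta$. By (15) and (16), the last sum on the left, divided by $m^{3/2}$, converges in distribution to $K/\chi_3$.

Finally, condition instead on $\sigma,A,b,c_S$. By (5), the variables $\sigma_jc_j$, $j\in O$, are independent standard normal variables conditioned to exceed $\ell_j$. When $k=0$, the vector $y_S$ is constant on the current piece, so only an index in $O$ can cause the next breakpoint. The probability of no breakpoint in $(\gamma_*,\gamma_*+\Delta]$ is

$$\prod_{j\in O}\frac{1-\Phi(\ell_j+\Delta(\ell_j')_+)}{1-\Phi(\ell_j)}
=\exp\Big(-\Delta\sum_{j\in O}h(\ell_j)(\ell_j')_++O\Big(\Delta^2\sum_{j\in O}\ell_j'^2\Big)\Big).$$

For $\Delta=um^{-3/2}$ the error term is $O_P(1/m)$. Hence

$$\Pr(m^{3/2}\gamma_0>u)\to E\exp(-uK/\chi_3),$$

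which is the assertion. □

Suppose that $\gamma$ starts at a fixed value and is multiplied by a fixed $s\in(0,1)$ after each Huber problem. By Theorem 2, $y_\gamma$ first becomes optimal after $\frac32\log m/\log(1/s)+O_P(1)$ reductions.

**Comparison with the simplex method.** Let $\hat c$ be a standard normal vector independent of the data. The shadow vertex method starts at the vertex optimal for $\hat c$ and follows the optimal vertices as the objective moves along the segment from $\hat c$ to $c$. Its active matrix is always square, which is the least favorable case of Lemma 3.

**THEOREM 3.** *In the Gaussian model with $0<\delta<1$ and $0\le\beta<\beta_c$, this method makes at least $\kappa m^{3/2}$ pivots in expectation for all large $m$, where $\kappa=\kappa(\delta,\beta)>0$.*

*Proof.* Up to positive scaling, the objectives are $\hat c\cos\phi+c\sin\phi$ for $0\le\phi\le\pi/2$. This is a stationary process in $\phi$. Put $\Delta=m^{-3/2}$ and divide the range into intervals of length $\arctan\Delta$. It suffices to show that $c$ and $c+\Delta\hat c$ have different optimal vertices with probability bounded away from zero.

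Whp, both vertices equal the respective vectors $y_{\gamma_*}$. Let $\sigma$ be the sign vector for $c$ at $\gamma_*$, with $k=0$. Put

$$\hat x=A_S^{-T}\hat c_S,\qquad \eta_j=\sigma_j(a_j^T\hat x-\hat c_j).$$

By (5), $\sigma$ remains the sign vector only if $\sigma_jc_j\ge\ell_j+\Delta\eta_j$ for all $j\in O$. As in the preceding proof, this has conditional probability at most $\exp(-\Delta\sum h(\ell_j)(\eta_j)_+)$. Replacing $\hat c$ by $-\hat c$ reverses every $\eta_j$. So it is enough to show that $\sum h(\ell_j)|\eta_j|\ge\kappa m^{3/2}$ with probability bounded away from zero.

In the coordinates of Lemma 3, the component $\hat w$ of $\hat x$ orthogonal to $x$ is $[q\ B]^{-T}$ times an independent standard normal vector. The conditional mean of $\|\hat w\|^2$ is $\sum s_i^{-2}$, where $s_i$ is the distance from column $i$ of $[q\ B]$ to the span of the others.

For each of the $n-2$ columns of $B$, the determinant weight gives $s_i^2$ the law $\chi_3^2$. By the Markov and Cauchy–Schwarz inequalities, $\sum s_i^{-2}\ge(n-2)/6$ with probability at least $1/2$. The Paley–Zygmund inequality then gives $\|\hat w\|^2\ge(n-2)/12$ with probability at least $1/24$.

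Condition on $\hat c,\sigma,A_S,c,v$, and the numbers $a_j^Tx$. By (9), each $\eta_j$ is normal with variance at least $\|\hat w\|^2/2$. Thus $\Pr(|\eta_j|\le\|\hat w\|/5)\le1/4$. By Markov's inequality, with conditional probability at least $1/2$,

$$\sum_{j\in O}h(\ell_j)|\eta_j|\ge\frac{\|\hat w\|}{10}\sum_{j\in O}h(\ell_j).$$

The last sum is at least $\kappa m$ whp by (15). This proves the theorem. □

## 6. Summary

For Gaussian normalized linear programs with proportional dimensions and $\beta<\beta_c$, we found the asymptotic number and distribution of the breakpoints of the Huber path, and the limit law of the threshold at which it becomes exact. The path has a linear number of pieces in probability, while the shadow vertex path from a random objective has at least order $m^{3/2}$ pieces in expectation.

Lemma 3 explains the difference. With $k$ active columns beyond a basis, the mean square of the path direction is $O(m/(k+1))$. Smoothing supplies $k$ of order $\gamma m$, and the resulting bound $\gamma^{-1/2}$ on the density of breakpoints is integrable at zero.

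We have not settled:

- the number of inner Newton iterations when $\gamma$ is reduced in long steps,
- the fluctuations of the number of breakpoints,
- whether the same limits hold for non-Gaussian matrices.

## REFERENCES

[1] I. ADLER AND N. MEGIDDO (1985), *A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension*, J. ACM, 32, pp. 871–895.

[2] M. BAYATI AND A. MONTANARI (2011), *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory, 57, pp. 764–785.

[3] M. BAYATI AND A. MONTANARI (2012), *The LASSO risk for Gaussian matrices*, IEEE Trans. Inform. Theory, 58, pp. 1997–2017.

[4] P. C. BELLEC AND C.-H. ZHANG (2021), *Second-order Stein: SURE for SURE and other applications in high-dimensional inference*, Ann. Statist., 49, pp. 1864–1903.

[5] K. H. BORGWARDT (1987), *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin.

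[6] D. I. CLARK AND M. R. OSBORNE (1986), *Finite algorithms for Huber's M-estimator*, SIAM J. Sci. Statist. Comput., 7, pp. 72–85.

[7] D. DONOHO AND A. MONTANARI (2016), *High dimensional robust M-estimation: Asymptotic variance via approximate message passing*, Probab. Theory Related Fields, 166, pp. 935–969.

[8] M. E. DYER, A. M. FRIEZE, AND C. J. H. MCDIARMID (1986), *On linear programs with random costs*, Math. Programming, 35, pp. 3–16.

[9] N. EL KAROUI, D. BEAN, P. J. BICKEL, C. LIM, AND B. YU (2013), *On robust regression with high-dimensional predictors*, Proc. Natl. Acad. Sci. USA, 110, pp. 14557–14562.

[10] M. P. FRIEDLANDER, S. KUBAL, Y. PLAN, AND M. S. SCOTT (2025), *Average-case thresholds for exact regularization of linear programs*, preprint.

[11] B. GÄRTNER, M. JAGGI, AND C. MARIA (2012), *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3; arXiv:0903.4817.

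[12] C. GERBELOT AND R. BERTHIER (2023), *Graph-based approximate message passing iterations*, Inf. Inference, 12.

[13] A. JAVANMARD AND A. MONTANARI (2013), *State evolution for general approximate message passing algorithms, with applications to spatial coupling*, Inf. Inference, 2, pp. 115–144.

[14] Y. LI AND Y. SINGER (2018), *The well tempered lasso*, arXiv:1806.03190.

[15] K. MADSEN, H. B. NIELSEN, AND M. Ç. PINAR (1996), *A new finite continuation algorithm for linear programming*, SIAM J. Optim., 6, pp. 600–616.

[16] J. MAIRAL AND B. YU (2012), *Complexity analysis of the lasso regularization path*, arXiv:1205.0079.

[17] O. L. MANGASARIAN AND R. R. MEYER (1979), *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 17, pp. 745–752.

[18] R. J. MUIRHEAD (1982), *Aspects of Multivariate Statistical Theory*, John Wiley, New York.

[19] S. ROSSET AND J. ZHU (2007), *Piecewise linear regularized solution paths*, Ann. Statist., 35, pp. 1012–1030.
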